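\documentclass[a4paper,oneside,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\title{Sharp worst-case jitter bounds for tabled asymmetric numeral systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Steiner, De Vita, and Bezati construct tables in which the $n$-th occurrence of a symbol of probability $f(s)$ lies within $1/f(s)$ of $n/f(s)$. For $k\ge2$ rational probabilities with common denominator $Q$, we construct tables that obey this bound with the optimal constant $1-1/k$ and in which the error of the $j$-th most probable symbol, as $n$ varies, stays in an interval of length $O(\sqrt{\log(8+Q/j^2)/j})/f(s)$. We also determine, up to constant factors and an additive constant, the least length that can be guaranteed for all symbols on alphabets of size at most $k$. Without a restriction on $k$, its order is $Q^{1/4}$. Our first construction lets the discrepancy slightly exceed one, and we prove that this cannot be avoided.
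\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

Duda's asymmetric numeral systems \cite{Dud09,Dud13} are entropy coders that store a message as a single integer. Let $\cS$ be a set of $k\ge2$ symbols with an everywhere positive probability measure $f$. The coder is specified by an \emph{allocation} $A:\Z_{\ge0}\to\cS$. If $N_s(n)-1$ denotes the index of the $n$-th occurrence of $s$ in $A$, then appending $s$ to the message $n$ produces the message $N_s(n+1)-1$. Ideally this multiplies the message by $1/f(s)$, so one wants to control the error
\[
E_s(n)=N_s(n)-\frac{n}{f(s)}.
\]
Throughout, $Q$ is a positive integer with $Qf(\cS)\subseteq\Z$. A \emph{table of length $Q$} is a $Q$-periodic allocation with $Qf(s)$ occurrences of each symbol $s$ per period.

For a table obtained by sorting, Duda \cite{Dud13} proved $|E_s(n)|\le\frac12(1/f(s)+1/\min f)$. The main theorem of Steiner, De Vita, and Bezati \cite[Theorem 1.1]{SDB25} replaces this with
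\begin{equation}\label{eq:sdb}
|E_s(n)|\le\frac1{f(s)}.
\end{equation}
They derive it from the bound $D\le1$ on the discrepancy
\[
D=\sup_{s\in\cS,\,N\ge1}\bigl|f(s)N-\rank(s,N-1)\bigr|,
\]
where $\rank(s,N-1)$ counts the occurrences of $s$ among the first $N$ entries. Minimising $D$ is also known as the chairman assignment problem. There, Meijer \cite{Mei73} and Tijdeman \cite{Tij80} obtained the optimal bound $D\le1-\frac1{2k-2}$, see also \cite{AHMP09}, which gives
\begin{equation}\label{eq:tij}
|E_s(n)|\le\Bigl(1-\frac1{2k-2}\Bigr)\frac1{f(s)}.
\end{equation}

The constant cannot go below $1-1/k$, as one sees from the first entry of any allocation for the uniform measure. In that example, however, round robin makes $E_s(n)$ independent of $n$. This raises the question of how much of the error has to fluctuate. We define the \emph{jitter} of $s$ as
\[
J(s)=\sup_{n\ge1}E_s(n)-\inf_{n\ge1}E_s(n),
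\]
with $J(s)=\infty$ if $s$ occurs only finitely often. The bounds above give $J(s)=O(1/f(s))$. We improve the order of this estimate while also strengthening \eqref{eq:sdb} and \eqref{eq:tij}. With natural logarithms, put
\begin{equation}\label{eq:X}
\Psi(x)=\sqrt{x\log\bigl(8+Q/x^2\bigr)},\qquad X(j)=\Psi\bigl(\min\{j,\sqrt Q\}\bigr).
\end{equation}
Then $X(j)\le\Psi(j)$ and $X(j)\le\frac32Q^{1/4}$. All constants implied by $O$, $\ll$, and $\gg$ are absolute.

\begin{theorem}\label{thm:main}
Let $f(s_1)\ge\dots\ge f(s_k)>0$ be a probability measure on $k\ge2$ symbols with $Qf(\cS)\subseteq\Z$, and let $\frac1k\le\eta\le\frac12$. There is a table of length $Q$ with both of the following properties.
\begin{enumerate}[label=(\roman*)]
\item For all $s\in\cS$ and $n\ge1$,
\[
-\Bigl(1-\frac1k\Bigr)\frac1{f(s)}\le N_s(n)-\frac n{f(s)}\le\frac{\eta}{f(s)}.
\]
\item For all $1\le j\le k$,
\[
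\max_{i\le j}J(s_i)\ll\frac{X(j)}{\eta j}\cdot\frac1{f(s_j)}.
\]
\end{enumerate}
\end{theorem}

Part (i) gives \eqref{eq:sdb} with the optimal constant $1-1/k$. On its own it is an easy variation on classical arguments, and its lower half is known for the greedy rule \cite{CNP11}. The substance of the theorem is that (ii) holds for the same table. For $\eta=\frac12$, the interval containing the errors of $s_j$ shrinks by a factor $O(\sqrt{\log(8+Q/j^2)/j})$, which tends to zero as $j/\log Q\to\infty$. If all probabilities are $\gg1/k$, the bound on the jitter of every symbol falls from $O(k)$ to $O(X(k))$, which is $O(\sqrt k)$ when $Q\ll k^2$.

If (i) is not required, that last bound is available for every $f$.

\begin{theorem}\label{thm:uniform}
Every everywhere positive probability measure $f$ on $k\ge2$ symbols with $Qf(\cS)\subseteq\Z$ admits a table of length $Q$ with
\[
\max_{s\in\cS}J(s)\ll\min\{k,X(k)\}.
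\]
\end{theorem}

Both theorems have the right order in the worst case, including the logarithm.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all integers $k,Q\ge2$, there is a probability measure $f$ on $k'$ symbols, $2\le k'\le k$, with $Qf(\cS)\subseteq\Z$ and $\min f\ge1/(3k')$, such that every allocation, periodic or not, satisfies
\[
\max_{s\in\cS}J(s)\ge\sum_{s\in\cS}f(s)J(s)\ge c\min\{k,X(k)\}-1.
\]
\end{theorem}

For these measures, Theorem \ref{thm:main} with $\eta=\frac12$ and $j=k'$ gives the matching bound $\max_sJ(s)\ll\min\{k,X(k)\}$. In particular, with no restriction on the alphabet, the best jitter that can be guaranteed for tables of large length $Q$ has order exactly $Q^{1/4}$.

The tables of Theorem \ref{thm:main} have $D\le1+\eta$, see Proposition \ref{prop:consequences}, which is slightly weaker than $D\le1$. Some such loss is necessary.

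\begin{theorem}\label{thm:separation}
For infinitely many $Q$, there is an everywhere positive probability measure $f$ on $k\gg Q$ symbols with $Qf(\cS)\subseteq\Z$ such that every allocation with $D\le1$ has $\max_sJ(s)\gg Q$.
\end{theorem}

For the same measures, Theorem \ref{thm:main} with $j=k$ gives $\max_sJ(s)\ll Q^{1/4}/\eta$. Thus part (ii) fails for all the algorithms of \cite{SDB25} and \cite{Tij80}, and does not follow from a finer analysis of them.

\subsection{Class of algorithms}

We give each symbol a phase $\theta_s$ and try to place it near the times $t$ with $f(s)t+\theta_s\in\Z$. The congestion at time $t$ is measured by
\[
\sum_s\psi(f(s)t+\theta_s),\qquad\psi(x)=x-\lfloor x\rfloor-\tfrac12.
\]
We make such sums small by choosing the binary digits of the phases one at a time with the partial colouring method \cite{Bec81,Spe85,LM15}, chained over nets as in \cite{Mat95}. The bounds persist under a common shift of all phases. This freedom lets us find a starting point compatible with part (i) of Theorem \ref{thm:main}. Finally, as in \cite{Tij80,SDB25}, we fill the table by earliest-deadline-first scheduling \cite{Der74}.

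The use of phases is not new. Kempe, Schulman, and Tamuz \cite{KST18} choose independent random phases and match the resulting points to slots. With a union bound, random phases yield jitter $O(\sqrt{k\log Q})$, and Theorem \ref{thm:uniform} is the sharp form of that estimate. Fetik \cite{Fet26} adjusts phases in pairs to bound the largest gap between consecutive occurrences. Jitter also accounts for the drift accumulated over many gaps. Hrube\v s \cite{Hru19} showed that $k$ runners of distinct speeds on a circle have discrepancy $\gg\sqrt k$ at some time, which is the analogue of Theorem \ref{thm:lower} without the logarithm. To gain the logarithm we use Riesz products, in the manner of the Sidon-type inequality of Kashin and Temlyakov \cite{KT98}.

\subsection{Overview}
The consequences of small jitter for a table are recorded in \S\ref{sec:ans}. We choose the phases in \S\ref{sec:disc} and turn them into tables in \S\ref{sec:alg}, proving Theorems \ref{thm:main} and \ref{thm:uniform}. Theorems \ref{thm:lower} and \ref{thm:separation} are proved in \S\ref{sec:opt}, and \S\ref{sec:discussion} discusses the scope of the results.

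\section{Asymmetric numeral systems}\label{sec:ans}

The two parts of Theorem \ref{thm:main} control, respectively, initial segments and arbitrary segments of a table.

\begin{proposition}\label{prop:consequences}
A table satisfying Theorem \ref{thm:main}(i) has
\[
-1+\tfrac1k\le f(s)N-\rank(s,N-1)<1+\eta
\]
for all $s$ and $N\ge1$. In any table, the number $r$ of occurrences of $s$ among $L\ge1$ consecutive entries satisfies
\begin{equation}\label{eq:interval}
|r-f(s)L|<1+f(s)J(s).
\end{equation}
\end{proposition}

\begin{proof}
Let $n=\rank(s,N-1)$. Then $N<N_s(n+1)\le(n+1+\eta)/f(s)$. If $n\ge1$, we also have $N\ge N_s(n)\ge(n-1+\frac1k)/f(s)$, and for $n=0$ the lower bound is trivial.

For \eqref{eq:interval}, periodicity lets us assume that an occurrence of $s$ precedes the segment. The nearest occurrences on either side give $L+1\le(r+1)/f(s)+J(s)$. If $r\ge1$, the first and last occurrences inside give $L-1\ge(r-1)/f(s)-J(s)$. These imply the claim.
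\end{proof}

Hence the entropy estimate \cite[Proposition 2.1]{SDB25} applies to the tables of Theorem \ref{thm:main} with $D\le\frac32$. For $s=s_j$, the right-hand side of \eqref{eq:interval} is $1+O(X(j)/(\eta j))$, whereas the Meijer--Tijdeman bound gives $2-\frac1{k-1}$ on arbitrary segments.

\begin{remark}
With $\alpha_s=\inf_nE_s(n)$, the integer $N_s(n)-\lfloor n/f(s)+\alpha_s\rfloor$ lies in $[0,J(s)+1)$. The encoder of Theorem \ref{thm:uniform} is therefore described by one affine map per symbol and $\frac14\log_2Q+O(1)$ correction bits per table entry.
\end{remark}

\section{Discrepancy}\label{sec:disc}

This section concerns only sums of sawtooth functions. Its one external input is the following theorem of Lovett and Meka \cite[Theorem 4 of the arXiv version]{LM15}, in which we have let their approximation parameter tend to zero using compactness.

\begin{theorem}[Lovett--Meka]\label{thm:LM}
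Let $v_1,\dots,v_m\in\R^d$ and $x_0\in[-1,1]^d$, and let $\lambda_1,\dots,\lambda_m\ge0$ satisfy $\sum_i\exp(-\lambda_i^2/16)\le d/16$. Then there is $x\in[-1,1]^d$ with at least $d/2$ coordinates in $\{-1,1\}$ such that $|\langle x-x_0,v_i\rangle|\le\lambda_i\|v_i\|_2$ for all $i$.
\end{theorem}

For the next three lemmas, fix positive integers $b_i,q_i$ for $1\le i\le d$ and a number $W\ge(\sum_ib_i)(\sum_ib_iq_i)$. Put
\[
y_i(t,u)=b_i(q_it+u),\qquad Y(d)=\sqrt{d\log(8+W/d^3)}.
\]
For $\beta\in\R^d$, let $\cV(\beta)\subseteq\{-1,0,1\}^d$ consist of the vectors
\[
\Bigl(\mathbf 1_{i\le p}\,(-1)^{\lfloor y_i(t,u)+\beta_i\rfloor}\Bigr)_{1\le i\le d},\qquad t,u\in\R,\quad 0\le p\le d.
\]
We first approximate this set, using the standard device of following levels in an arrangement of lines.

\begin{lemma}\label{lem:net}
For every integer $1\le\delta\le d$, there is a set of at most $20dW/\delta^3$ vectors in $\{-1,0,1\}^d$ such that each member of $\cV(\beta)$ differs from one of them in at most $4\delta$ coordinates.
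\end{lemma}

\begin{proof}
Let $B=\sum_ib_i$. In the $(t,u)$-plane, consider the lines $y_i(t,u)+\beta_i=z$, labelled by $(i,z)$ with $z\in\Z$. At time $t$, order them by their height $u$, breaking ties by $i$. Describe a non-empty proper initial segment of this order by the vector $(z_i)\in\Z^d$, where $(i,z_i)$ is its last line of type $i$, and call $\sum_iz_i$ its level. There is exactly one such vector $z^\ell(t)$ for each level $\ell\in\Z$, and
\[
\|z^\ell(t)-z^{\ell'}(t)\|_1=|\ell-\ell'|,\qquad z^{\ell+2B}(t)=z^\ell(t)+2(b_i)_i.
\]
The vector $(\lfloor y_i(t,u)+\beta_i\rfloor)_i$ describes the lines of height at most $u$, so it is one of the $z^\ell(t)$. Since only its parities matter, it suffices to treat $0\le t\le2$ and $0\le\ell<2B$.

Up to the translation $u\mapsto u+2$, there are $2b_i$ lines of type $i$. During $0\le t\le2$, each of them crosses at most $2b_j|q_i-q_j|+1\le2b_j(q_i+q_j)$ lines of type $j$. The number of crossing pairs up to translation is thus at most
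\[
\sum_{i<j}4b_ib_j(q_i+q_j)\le4W.
\]
Each pair changes its relative order at most once. The evolution of the order can therefore be decomposed into transpositions of adjacent lines, at most one for each crossing pair, also when several lines meet in a point. Such a transposition changes exactly one $z^\ell$, by $2$ in the $\ell^1$-norm. Hence the total variations of the paths $z^0,\dots,z^{2B-1}$ on $[0,2]$ add up to at most $8W$.

Split these $2B$ levels into runs of between $\delta$ and $2\delta$ consecutive levels, and select a level of least variation from each run. There are at most $2B/\delta$ selected paths, and their variations add up to at most $8W/\delta$. Along each selected path, record the initial vector, and record the current vector whenever its distance from the last record exceeds $\delta$. Since $B\delta\le B^2\le W$, the number of records is at most
\[
2B/\delta+8W/\delta^2\le10W/\delta^2.
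\]
Every $z^\ell(t)$ under consideration is within distance $3\delta$ of a record. Now take the sign vectors $((-1)^{z_i})_i$ of the records and truncate each at the at most $2d/\delta$ multiples of $\delta$ in $[0,d]$. Rounding $p$ down to such a multiple affects fewer than $\delta$ further coordinates.
\end{proof}

\begin{lemma}\label{lem:signs}
For all $\beta,\beta'\in\R^d$, there is $\sigma\in\{-1,1\}^d$ such that $|\langle\sigma,v\rangle|\ll Y(d)$ for every $v\in\cV=\cV(\beta)\cup\cV(\beta')$.
\end{lemma}

\begin{proof}
Let $L=\lceil\log_2d\rceil$ and $\delta_l=\lceil d/2^l\rceil\le3d/2^l$ for $0\le l\le L$. Lemma \ref{lem:net} provides sets $\cV_l$ of size at most $40\cdot8^lW/d^2$ that approximate $\cV$ within Hamming distance $4\delta_l$. Discard the members of $\cV_l$ that are farther than $4\delta_l$ from $\cV$. For $l\ge1$, give each member of $\cV_l$ a parent in $\cV_{l-1}$ at Hamming distance at most $4\delta_l+4\delta_{l-1}$. Give the members of $\cV_0$ the parent $0$. The difference between a member of $\cV_l$ and its parent has Euclidean norm $O(\sqrt{d/2^l})$.

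Apply Theorem \ref{thm:LM} to all these differences, from an arbitrary starting point $x_0$, with the threshold $\lambda_l$ for $\cV_l$ defined by
\[
\exp(\lambda_l^2/16)=1280\cdot16^l\,(8+W/d^3).
\]
This is permitted because $\sum_l|\cV_l|\exp(-\lambda_l^2/16)\le\frac d{32}\sum_l2^{-l}\le\frac d{16}$. As $\delta_L=1$, each $v\in\cV$ agrees outside at most four coordinates with a sum of one difference for each $l$. The resulting point $x$ therefore satisfies
\[
|\langle x-x_0,v\rangle|\ll1+\sum_{l=0}^L\lambda_l\sqrt{d/2^l}\ll Y(d).
\]

Start from $x_0=0$ and repeat this step on the coordinates that are not yet $\pm1$. The restricted system has the same form, with the same admissible $W$. After $i$ rounds, $d'\le d/2^i$ coordinates remain. If $d'\ge1$, the next round contributes $O(Y(d'))$, and
\[
Y(d')\le Y(d)\sqrt{(d'/d)\bigl(1+3\log(d/d')\bigr)}\ll(d'/d)^{1/4}\,Y(d)\le2^{-i/4}Y(d).
\]
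Summing over the rounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:phases}
For every $\gamma\in\R^d$, there is $\theta\in\R^d$ such that
\[
\Bigl|\sum_{i\le p}\psi\bigl(y_i(t,u)+\theta_i-\omega\gamma_i\bigr)\Bigr|\ll Y(d)
\qquad(t,u\in\R,\ 0\le p\le d,\ \omega\in\{0,1\}).
\]
\end{lemma}

\begin{proof}
Let $\Delta(\theta,\gamma)\le d/2$ be the supremum of the left-hand side, and let $\Delta^*=\sup_\gamma\inf_\theta\Delta(\theta,\gamma)$. Inspecting the two halves of $[0,1)$ shows that
\[
\psi(x)=\tfrac12\psi(2x)-\tfrac14(-1)^{\lfloor2x\rfloor}.
\]
Given $\theta$ and $\gamma$, take $\sigma$ from Lemma \ref{lem:signs} with $\beta=\theta$ and $\beta'=\theta-2\gamma$. Put $\theta_i'=\theta_i/2$ if $\sigma_i=1$, and $\theta'_i=(\theta_i+1)/2$ otherwise. With $x_i=y_i(2t,2u)+\theta_i-2\omega\gamma_i$, the identity gives
\[
\psi\bigl(y_i(t,u)+\theta_i'-\omega\gamma_i\bigr)=\tfrac12\psi(x_i)-\tfrac14\sigma_i(-1)^{\lfloor x_i\rfloor}.
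\]
Therefore $\Delta(\theta',\gamma)\le\frac12\Delta(\theta,2\gamma)+O(Y(d))$. Taking the infimum over $\theta$ and the supremum over $\gamma$ yields $\Delta^*\le\frac12\Delta^*+O(Y(d))$. Since $\Delta^*$ is finite, $\Delta^*\ll Y(d)$.
\end{proof}

We return to the symbols and write $f_j=f(s_j)$, so that $f_1\ge\dots\ge f_k$. We call $p$ a \emph{break} if $p=k$ or $f_p>f_{p+1}$.

The function $\Psi$ is increasing, because the derivative of $\Psi^2$ exceeds $\log8-2>0$, and $\Psi(x)/x$ is decreasing. Hence $X(j)\ge1$, the function $X$ is non-decreasing, and $X(j)/j$ is non-increasing. The inequality $\log(8+4^iy)\le(1+i)\log(8+y)$ for $y\ge0$ also gives
\begin{equation}\label{eq:geometric}
\Psi(x/2^i)\le2^{-i/2}\sqrt{1+i}\;\Psi(x)\qquad(i\ge0).
\end{equation}

\begin{proposition}\label{prop:phases}
There is an absolute constant $C_1$ with the following property. Let $\cN\subseteq\{1,\dots,k\}$, and let $\eps_j$, $j\in\cN$, be real numbers with $\eps_i=\eps_j$ whenever $f_i=f_j$. Then there are phases $\theta_j$, $j\in\cN$, such that
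\begin{equation}\label{eq:phases}
\Bigl|\sum_{j\in\cN,\ j\le p}\psi(f_jt+u+\theta_j-\omega\eps_j)\Bigr|\le C_1X(p)
\end{equation}
for all $t,u\in\R$, all $\omega\in\{0,1\}$, and all breaks $p$.
\end{proposition}

\begin{proof}
For $m=1,2,4,\dots$, we treat the block $\{j\in\cN: m\le j<2m\}$ separately, omitting empty blocks. Divide the block into classes of equal probability. Let the classes have sizes $b_1,\dots,b_d$ and probabilities $q_1/Q>\dots>q_d/Q$. Since $f_m\le1/m$, the distinct positive integers $q_i$ are at most $Q/m$. Thus $d\le\min\{m,Q/m\}$. We may take $W=mQ\le Q^2/d$, and then
\[
Y(d)\le\sqrt{d\log\bigl(8+(Q/d^2)^2\bigr)}\le\sqrt2\,\Psi(d)\le\sqrt2\,\Psi(\min\{m,Q/m\}).
\]
Apply Lemma \ref{lem:phases} with $\gamma_i$ equal to $b_i$ times the common value of $\eps_j$ on the $i$-th class, and call the resulting phases $\vartheta_i$. Give the members of the $i$-th class the phases $(\vartheta_i+a)/b_i$, $0\le a<b_i$. By Hermite's identity $\sum_{a=0}^{b-1}\psi(x+a/b)=\psi(bx)$, the class contributes
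\[
\psi\bigl(y_i(t/Q,u)+\vartheta_i-\omega\gamma_i\bigr)
\]
to the sum. As $p$ is a break, the condition $j\le p$ selects an initial sequence of whole classes in each block. The left-hand side of \eqref{eq:phases} is therefore
\[
\ll\sum_{m=1,2,4,\dots;\ m\le p}\Psi(\min\{m,Q/m\}).
\]
By \eqref{eq:geometric}, the terms with $m\le\sqrt Q$ add up to $O(X(p))$. Terms with $m>\sqrt Q$ occur only if $p>\sqrt Q$, and they add up to $O(\Psi(\sqrt Q))=O(X(p))$.
\end{proof}

\section{Algorithms}\label{sec:alg}

\subsection{Sorting with phases}
The simpler construction is Duda's sorting procedure with a separate phase for each symbol.

\begin{corollary}[Theorem \ref{thm:uniform}]
There is a table of length $Q$ with $J(s)\le\min\{k,2C_1X(k)\}$ for all $s\in\cS$.
\end{corollary}

\begin{proof}
Apply Proposition \ref{prop:phases} with $\cN=\{1,\dots,k\}$ and $\eps_j=0$. Then $H(t)=\sum_j\psi(f_jt+\theta_j)$ satisfies $\sup|H|\le\min\{k/2,C_1X(k)\}$. List the pairs $(t,j)$ with $t>0$ and $f_jt+\theta_j\in\Z$ in lexicographic order, and read off the symbols $s_j$. This gives a table of length $Q$. The number of pairs with first coordinate at most $t$ is
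\[
R(t)=\sum_j\bigl(\lfloor f_jt+\theta_j\rfloor-\lfloor\theta_j\rfloor\bigr)=t+H(0)-H(t).
\]
The position of $(t,j)$ in the list lies between $R(t-)$ and $R(t)$, so it is within $\sup|H|$ of $t+H(0)$. For fixed $j$, the times $t$ form a progression with difference $1/f_j$. Hence $J(s_j)\le2\sup|H|$.
\end{proof}

\subsection{Choosing the origin}
To obtain Theorem \ref{thm:main}(i), we shift time and phases simultaneously. The next lemma is a two-parameter version of the cycle lemma \cite{DM47}.

\begin{lemma}\label{lem:origin}
For all $\theta_1,\dots,\theta_k\in\R$, there are $N_0\in\Z$ and $u_0\in\R$ such that the fractional parts $\varphi_j$ of $f_jN_0+u_0+\theta_j$ satisfy
\begin{equation}\label{eq:origin}
0\le\varphi_j\le1-\tfrac1k\quad(1\le j\le k),\qquad\sum_j\lfloor f_jN+\varphi_j\rfloor\ge N\quad(N\in\Z).
\end{equation}
\end{lemma}

\begin{proof}
The function $G(N,u)=\sum_j\lfloor f_jN+u+\theta_j\rfloor-N$ is $Q$-periodic in $N\in\Z$. Hence $g(u)=\min_NG(N,u)$ is a non-decreasing, right-continuous, integer-valued step function, and $g(u+1)=g(u)+k$. It has at most $k$ jumps modulo $1$, so it is constant on some interval $I=[u_0,u_0+\frac1k)$.

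Choose $u_1\in I$ so close to the right end that none of the finitely many functions $G(N,\cdot)$ jumps in $(u_1,u_0+\frac1k)$. Choose $N_0$ with $G(N_0,u_1)=g(u_1)$. Then
\[
g(u_0)\le G(N_0,u_0)\le G(N_0,u_1)=g(u_0),
\]
so $G(N_0,\cdot)$ equals $g(u_0)$ throughout $I$. Each of its non-decreasing summands is thus constant on $I$, which means that $\varphi_j\le1-\frac1k$. Finally,
\[
\sum_j\lfloor f_jN+\varphi_j\rfloor-N=G(N_0+N,u_0)-G(N_0,u_0)\ge0.\qedhere
\]
\end{proof}

\subsection{Earliest deadline first with narrow windows}
Put $K=2C_1+1$. The table of Theorem \ref{thm:main} is generated in four steps.

\begin{enumerate}[label=\textbf{\arabic*.}]
\item Set
\[
w_j=K\min_{j\le i\le k}\frac{X(i)}{if_i}.
\]
Call $j$ \emph{narrow} if $f_jw_j\le\eta/2$, and \emph{wide} otherwise. Put $\eps_j=f_jw_j$ for narrow $j$ and $\eps_j=1+\eta-\frac1k$ for wide $j$.
\item Choose $\theta_j$ for the narrow indices by Proposition \ref{prop:phases}, and put $\theta_j=0$ for the wide ones. Take the $\varphi_j$ from Lemma \ref{lem:origin}, and then increase $\varphi_j$ to $1-\frac1k$ for every wide $j$.
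\item For every $j$ and $n\ge1$, create a job $(j,n)$ with the window
\[
\Bigl[\frac{n-\varphi_j}{f_j},\ \frac{n-\varphi_j+\eps_j}{f_j}\Bigr].
\]
Its endpoints are the release time and the deadline of the job.
\item For $N=1,2,\dots$, consider the unserved jobs with release time at most $N$. Serve the one with the earliest deadline, breaking ties by $j$, and set $A[N-1]=s_j$.
\end{enumerate}

The sequence $w_j$ is non-decreasing. Since $X(i)/i$ is non-increasing, $f_j=f_{j+1}$ implies $w_j=w_{j+1}$, so Proposition \ref{prop:phases} does apply in Step 2. After that step, \eqref{eq:origin} still holds. So does \eqref{eq:phases} with $\varphi_j$ in place of $\theta_j$, because the narrow phases have only undergone a common shift of $t$ and $u$. Moreover, $f_jw_j\ge KX(k)/k\ge1/k$ for all $j$, whence
\begin{equation}\label{eq:eta}
\eta-\tfrac1k\ge\tfrac\eta2\quad\text{if there is a narrow index.}
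\end{equation}

\begin{lemma}\label{lem:demand}
For all integers $a<b$, fewer than $b-a$ jobs have their window contained in the open interval $(a,b)$.
\end{lemma}

\begin{proof}
Let $T=b-a$, and let $\nu_j$ be the number of such jobs with index $j$. They satisfy $f_ja+\varphi_j<n<f_jb+\varphi_j-\eps_j$. Hence $\nu_j=0$ if $f_jT\le\eps_j$, and otherwise
\begin{equation}\label{eq:count}
\nu_j\le f_jT-\eps_j+\psi(f_ja+\varphi_j)-\psi(f_jb+\varphi_j-\eps_j).
\end{equation}
Two values of $\psi$ differ by less than $1$. In either case, a wide index therefore satisfies
\begin{equation}\label{eq:wide}
\nu_j<f_jT\qquad\text{and}\qquad\nu_j\le f_jT-\min\{f_jT,\ \eta-\tfrac1k\}.
\end{equation}
A narrow index with $w_j\ge T$ has $\nu_j=0<f_jT$. If there are no other narrow indices, summing over $j$ finishes the proof.

Otherwise, let $p$ be the largest index, narrow or wide, with $w_p<T$. It is a break. For $i>p$ we have $KX(i)/(if_i)\ge w_i\ge T$. For $j\le p$, the minimum defining $w_j$ is thus attained at some $i$ with $j\le i\le p$, and
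\[
f_jT>f_jw_j\ge\frac{KX(i)}i\ge\frac{KX(p)}p=:\mu.
\]
Some $j\le p$ is narrow, so $\mu\le\eta/2\le\eta-\frac1k$ by \eqref{eq:eta}. By \eqref{eq:wide}, each wide $j\le p$ has $\nu_j\le f_jT-\mu$. Each narrow $j\le p$ satisfies \eqref{eq:count} with $\eps_j\ge\mu$. Each $j>p$ has $\nu_j\le f_jT$. Adding these bounds and applying \eqref{eq:phases} with $\omega=0$ and $\omega=1$, we obtain
\[
\sum_j\nu_j\le T-p\mu+2C_1X(p)=T-X(p)<T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:origin}, at least $N$ jobs are released by time $N$, so Step 4 always finds a job. Exactly $Q$ jobs are released by time $Q$, namely those with $n\le Qf_j$. They fill the first $Q$ positions, after which the process repeats. Thus $A$ is a table of length $Q$.

Suppose that a job with deadline $\tau$ is not served at any time $N\le\tau$. Let $b=\lfloor\tau\rfloor+1$. Let $a<b$ be the last time at which a job with deadline greater than $\tau$ is served, with $a=0$ if there is none. The late job and the jobs served at times $a+1,\dots,b-1$ have deadlines at most $\tau<b$. They are also released after $a$. For $a\ge1$ they would otherwise have been preferred at time $a$, and for $a=0$ this holds because all release times are positive. This gives $b-a$ windows inside $(a,b)$, contradicting Lemma \ref{lem:demand}.

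Hence every job is served within its window. Jobs with the same index $j$ are served in the order of $n$, so
\[
-\varphi_j\le f_jE_{s_j}(n)\le-\varphi_j+\eps_j.
\]
The left-hand side is at least $-1+\frac1k$. The right-hand side is at most $\eta/2$ for narrow $j$ and equals $\eta$ for wide $j$. This proves (i).

We also obtain $J(s_i)\le\eps_i/f_i$. This bound equals $w_i$ for narrow $i$, and it is at most $3/(2f_i)<3w_i/\eta$ for wide $i$. Since $w_i\le KX(j)/(jf_j)$ whenever $i\le j$, part (ii) follows.
\end{proof}

\section{Optimality}\label{sec:opt}

\subsection{Arbitrary allocations}
We first show that every allocation of small jitter gives rise to good phases.

\begin{lemma}\label{lem:converse}
Suppose that an allocation has $\bar J=\sum_sf(s)J(s)<\infty$. Then there are $\theta_s\in\R$ such that $\sum_s\psi(f(s)t+\theta_s)\le\bar J+1$ for all $t\in\R$.
\end{lemma}

\begin{proof}
Put $\theta_s=-f(s)\inf_nE_s(n)$. Then $n\le f(s)N_s(n)+\theta_s\le n+f(s)J(s)$. Counting the pairs $(s,n)$ with $N_s(n)\le t$ gives, for all large real $t$,
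\[
\sum_s\bigl\lfloor f(s)t+\theta_s-f(s)J(s)\bigr\rfloor\le\lfloor t\rfloor\le\sum_s\bigl\lfloor f(s)t+\theta_s\bigr\rfloor.
\]
Write $\lfloor x\rfloor=x-\frac12-\psi(x)$ in the two sums, and let $\Theta=\sum_s(\theta_s-\frac12)$. Using $\lfloor t\rfloor\le t$ and averaging the first inequality over a period gives $\Theta\le\bar J$. The second inequality gives $\sum_s\psi(f(s)t+\theta_s)\le\Theta+1$. By periodicity, this holds for all $t$.
\end{proof}

Write $e(x)=\exp(2\pi\mathrm ix)$, with integrals and norms taken over $\R/\Z$. We need a dense set of frequencies on which no choice of phases makes the $L^1$-norm small. We use the Sudakov--Fernique inequality \cite[\S7.2]{Ver18}: if two finite centred Gaussian families satisfy $\E(U_\sigma-U_\tau)^2\ge\E(V_\sigma-V_\tau)^2$ for all $\sigma,\tau$, then $\E\max_\sigma U_\sigma\ge\E\max_\sigma V_\sigma$.

\begin{lemma}\label{lem:L1}
For every integer $h\ge1$, there is a set $\Lambda\subseteq\{0,\dots,2h-1\}$ of size $h$ such that
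\[
\Bigl\|\sum_{\lambda\in\Lambda}z_\lambda e(\lambda x)\Bigr\|_1\ge\frac{\sqrt h}{300}\qquad\text{whenever }\tfrac12\le|z_\lambda|\le1\text{ for all }\lambda\in\Lambda.
\]
\end{lemma}

\begin{proof}
For $\sigma\in\{0,1\}^h$, let $\Lambda_\sigma=\{2i+\sigma_i:0\le i<h\}$. Suppose that each $\Lambda_\sigma$ carries a polynomial $P_\sigma$ violating the assertion. Let $G(x)=\sum_{n=0}^{2h-1}g_ne(nx)$, where all real and imaginary parts of the $g_n$ are independent standard Gaussians, and put
\[
U_\sigma=\Re\int G\,\overline{P_\sigma},\qquad V_\sigma=\frac12\sum_{n\in\Lambda_\sigma}\Re g_n.
\]
Then $\E(U_\sigma-U_\tau)^2=\|P_\sigma-P_\tau\|_2^2\ge\frac14|\Lambda_\sigma\triangle\Lambda_\tau|=\E(V_\sigma-V_\tau)^2$. The maximum of two independent standard Gaussians has mean $1/\sqrt\pi$, so
\[
\E\max_\sigma U_\sigma\ge\frac h{2\sqrt\pi}>0.28\,h.
\]
On the other hand, let $G^*=G\cdot\mathbf 1_{|G|>40\sqrt h}$. From $\E|G(x)|^4=32h^2$ we get $\E\|G^*\|_2^2\le32h^2/(1600h)=h/50$. Since $U_\sigma\le40\sqrt h\,\|P_\sigma\|_1+\|G^*\|_2\|P_\sigma\|_2$ and $\|P_\sigma\|_2\le\sqrt h$, it follows that
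\[
\E\max_\sigma U_\sigma\le\Bigl(\frac{40}{300}+\frac1{\sqrt{50}}\Bigr)h<0.28\,h,
\]
a contradiction.
\end{proof}

The hard measures consist of lacunary translates of this set.

\begin{proposition}\label{prop:lower}
Let $r,h\ge1$ and $Q\ge24rh^23^r$ be integers. There is a probability measure $f$ on $rh+1$ symbols with $Qf(\cS)\subseteq\Z$ and $\min f\ge1/(3(rh+1))$ such that every allocation has
\[
\sum_sf(s)J(s)\ge\frac{r\sqrt h}{1200\pi}-1.
\]
\end{proposition}

\begin{proof}
Let $a_i=8h\,3^{i-1}$ for $1\le i\le r$, and let $a_0$ be the largest multiple of $8h$ not exceeding $2Q/(3(rh+1))$. The hypothesis on $Q$ gives
\[
a_0\ge8h\,3^r,\qquad a_0\ge\frac Q{3(rh+1)},\qquad a_1+\dots+a_r+4h=4h\,3^r\le\frac{a_0}2.
\]
With $\Lambda$ from Lemma \ref{lem:L1}, take $rh$ symbols whose counts $Qf(s)$ are the distinct integers
\[
q_{i,\lambda}=a_0+a_i+\lambda\in\bigl(a_0,\tfrac32a_0\bigr),\qquad1\le i\le r,\ \lambda\in\Lambda.
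\]
One more symbol receives the remaining count, which is at least $Q-\frac32a_0rh\ge\frac32a_0$. The bound on $\min f$ follows.

By Lemma \ref{lem:converse}, it suffices to prove $\sup H\ge r\sqrt h/(1200\pi)$ for $H(x)=\sum_s\psi(Qf(s)x+\theta_s)$ with arbitrary phases. The Fourier coefficients of $\psi$ satisfy $\widehat\psi(0)=0$ and $|\widehat\psi(1)|=1/(2\pi)$. Consequently, in the range $0\le n<\frac32a_0$, the coefficient $\widehat H(n)$ vanishes except at the $q_{i,\lambda}$, where it has modulus $1/(2\pi)$. Lemma \ref{lem:L1} thus applies to each of the polynomials
\[
P_i(x)=2\pi\sum_{\lambda\in\Lambda}\Bigl(1-\frac\lambda{4h}\Bigr)\widehat H(q_{i,\lambda})\,e(\lambda x).
\]
By averaging, there is $x_0$ with $\sum_i|P_i(x_0)|\ge r\sqrt h/300$. Choose real $\gamma_i$ with $e(-\gamma_i)P_i(x_0)=|P_i(x_0)|$, and let $\gamma_0=0$. With the Fej\'er kernel $F(x)=\sum_{|n|<4h}(1-\frac{|n|}{4h})e(nx)\ge0$, define
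\[
\Phi(x)=F(x-x_0)\prod_{i=0}^r\bigl(1+\cos2\pi(a_ix+\gamma_i)\bigr)\ge0.
\]
Each of $a_2,\dots,a_r,a_0$ is at least three times its predecessor in the list $a_1,\dots,a_r,a_0$. Their combinations with coefficients in $\{-1,0,1\}$ are therefore distinct multiples of $8h$, and the corresponding translates of the spectrum of $F$ are disjoint. Hence $\int\Phi=1$, the spectrum of $\Phi$ lies in $|n|<\frac32a_0$, and
\[
\widehat\Phi(q_{i,\lambda})=\frac14\,e(\gamma_i)\Bigl(1-\frac\lambda{4h}\Bigr)e(-\lambda x_0).
\]
Parseval's identity now gives
\[
\sup H\ge\int H\Phi=2\Re\sum_{i,\lambda}\widehat H(q_{i,\lambda})\overline{\widehat\Phi(q_{i,\lambda})}=\frac1{4\pi}\sum_{i=1}^r|P_i(x_0)|\ge\frac{r\sqrt h}{1200\pi}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\kappa=\min\{k,\sqrt Q\}$. If $\kappa<20$, then $\min\{k,X(k)\}\le20$. For $c\le\frac1{20}$ the bound is then trivial, and two symbols with counts $\lfloor Q/2\rfloor$ and $\lceil Q/2\rceil$ will do. Otherwise, put
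\[
m=\lfloor\kappa/20\rfloor,\qquad\ell=\log(8+Q/\kappa^2)>2,\qquad r=\min\{m,\lfloor\ell/2\rfloor\},\qquad h=\lfloor m/r\rfloor.
\]
Then $r,h\ge1$ and $rh+1\le k$. Moreover,
\[
24rh^23^r\le24m^2\exp(\ell)\le24\cdot\frac{\kappa^2}{400}\cdot\frac{9Q}{\kappa^2}\le Q,
\]
so Proposition \ref{prop:lower} applies. We have $r\sqrt h\ge\sqrt{rm/2}\gg\min\{\kappa,\sqrt{\kappa\ell}\}=\min\{\kappa,X(k)\}$. This equals $\min\{k,X(k)\}$, because $\kappa=\sqrt Q$ implies $X(k)\le\frac32\sqrt\kappa\le\kappa$.
\end{proof}

\subsection{Allocations of discrepancy at most one}
Here many equally likely symbols leave only a sparse, almost rigid set of positions for the others, which magnifies the jitter of a fixed hard measure.

\begin{proof}[Proof of Theorem \ref{thm:separation}]
By Theorem \ref{thm:lower}, we may fix a measure $f'$ on a set $\cS'$, with common denominator $Q'$, for which every allocation has a symbol of jitter at least $5$. For an integer $M\ge2$, give each $s\in\cS'$ the probability $f(s)=f'(s)/M$, and add $M-1$ new symbols of probability $1/M$. Then $Q=MQ'$ is a common denominator, and $k\ge M\gg Q$.

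Let $A$ have $D\le1$, and let $\rho(N)$ be the number of its first $N$ entries that lie in $\cS'$. For $i\ge1$, each new symbol occurs at most $i$ times among the first $iM-1$ entries and at least $i$ times among the first $iM+1$. Hence $\rho(iM-1)\ge i-1$ and $\rho(iM+1)\le i+1$. As $\rho$ is non-negative and non-decreasing, $|\rho(N)-N/M|\le2$ for all $N$.

Deleting the new symbols from $A$ leaves an allocation for $f'$, in which the $n$-th occurrence of $s$ has position $\rho(N_s(n))$. Its errors are thus within $2$ of $E_s(n)/M$, and its jitters are at most $J(s)/M+4$. By the choice of $f'$, some $s\in\cS'$ has $J(s)\ge M\gg Q$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The order $1/f(s)$ in \eqref{eq:sdb} is forced, but for all except the $O(\log Q)$ most probable symbols, most of the error can be made a constant offset. The finiteness of the table is essential for this. When $\log Q\gg k$, Theorem \ref{thm:lower} gives measures with $\min f\gg1/k$ and mean jitter $\gg k$ for large $k$, so no saving that is uniform in $Q$ is possible. Part (i) of Theorem \ref{thm:main} alone does extend to aperiodic allocations for irrational $f$: one declares every index wide and notes that $\sum_j\lfloor f_jN+1-\frac1k\rfloor>N-1$.

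Our results concern the placement of symbols, and we do not claim a smaller order of entropy loss than \cite{SDB25}. We have also not determined the best dependence on $\eta$. Theorem \ref{thm:separation} shows that the saving disappears in the worst case at discrepancy one, and it would be interesting to know the exact trade-off just above that value.

\begin{thebibliography}{AHMP09}

\bibitem[AHMP09]{AHMP09} O.~Angel, A.~E. Holroyd, J.~B. Martin, and J.~Propp, \emph{Discrete low-discrepancy sequences}, arXiv:0910.1077.

\bibitem[Bec81]{Bec81} J.~Beck, \emph{Roth's estimate of the discrepancy of integer sequences is nearly sharp}, Combinatorica \textbf{1} (1981), 319--325.

\bibitem[CNP$^+$11]{CNP11} D.~Coppersmith, T.~Nowicki, G.~Paleologo, C.~Tresser, and C.~W. Wu, \emph{The optimality of the online greedy algorithm in carpool and chairman assignment problems}, ACM Trans. Algorithms \textbf{7} (2011).

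\bibitem[Der74]{Der74} M.~L. Dertouzos, \emph{Control robotics: the procedural control of physical processes}, Proc. IFIP Congress, 1974.

\bibitem[DM47]{DM47} A.~Dvoretzky and T.~Motzkin, \emph{A problem of arrangements}, Duke Math. J. \textbf{14} (1947), 305--313.

\bibitem[Dud09]{Dud09} J.~Duda, \emph{Asymmetric numeral systems}, arXiv:0902.0271.

\bibitem[Dud13]{Dud13} J.~Duda, \emph{Asymmetric numeral systems: entropy coding combining speed of Huffman coding with compression rate of arithmetic coding}, arXiv:1311.2540.

\bibitem[Fet26]{Fet26} F.~Fetik, \emph{Pinwheel density for large minimum periods and Bamboo Garden Trimming}, arXiv:2612.50834.

\bibitem[Hru19]{Hru19} P.~Hrube\v s, \emph{On the distribution of runners on a circle}, arXiv:1906.02511.

\bibitem[KST18]{KST18} D.~Kempe, L.~J. Schulman, and O.~Tamuz, \emph{Quasi-regular sequences and optimal schedules for security games}, Proc. SODA, 2018.

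\bibitem[KT98]{KT98} B.~S. Kashin and V.~N. Temlyakov, \emph{On a certain norm and related applications}, Math. Notes \textbf{64} (1998).

\bibitem[LM15]{LM15} S.~Lovett and R.~Meka, \emph{Constructive discrepancy minimization by walking on the edges}, SIAM J. Comput. \textbf{44} (2015), 1573--1582; arXiv:1203.5747.

\bibitem[Mat95]{Mat95} J.~Matou\v sek, \emph{Tight upper bounds for the discrepancy of half-spaces}, Discrete Comput. Geom. \textbf{13} (1995), 593--601.

\bibitem[Mei73]{Mei73} H.~G. Meijer, \emph{On a distribution problem in finite sets}, Indag. Math. \textbf{35} (1973), 9--17.

\bibitem[SDB25]{SDB25} R.~S. Steiner, M.~De~Vita, and E.~Bezati, \emph{Optimal tables for asymmetric numeral systems}, arXiv:2504.18541.

\bibitem[Spe85]{Spe85} J.~Spencer, \emph{Six standard deviations suffice}, Trans. Amer. Math. Soc. \textbf{289} (1985), 679--706.

\bibitem[Tij80]{Tij80} R.~Tijdeman, \emph{The chairman assignment problem}, Discrete Math. \textbf{32} (1980), 323--330.

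\bibitem[Ver18]{Ver18} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
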